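\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\GI}{\mathbf{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ent}{\mathbf{Ent}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\no}[1]{\|#1\|_{\omega}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Kawasaki Lamplighter]{The Logarithmic Sobolev Constant of the Kawasaki Lamplighter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{logarithmic Sobolev inequalities, lamplighter graph, Kawasaki dynamics, exclusion process, spectral profile}
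\subjclass{60E15, 60J27, 60K35}

\begin{abstract}
A lamplighter walks with symmetric jump rates on a finite connected graph. Instead of switching lamps, it exchanges the lamp at its position with a neighboring one, at a rate that does not depend on the lamps. For on/off lamps we determine the logarithmic Sobolev constant of this chain up to universal factors, on every such graph and for every number of lit lamps. The answer is a truncated spectral profile of the base. The same formula gives the logarithmic Sobolev constant of the symmetric exclusion process on every finite connected graph, at every density. For lamps with several colors we find the order of the spectral gap and, when the colors are balanced, that of the logarithmic Sobolev constant.
\end{abstract}

\maketitle

Put a lamp on each of the $n$ vertices of a finite graph $G$, and light $k$ of them. A lamplighter performs a random walk on $G$, and from time to time exchanges the lamp at its position with the lamp of a neighbor. The number of lit lamps never changes. We call this chain the \emph{Kawasaki lamplighter} with \emph{base} $G$. When all the lamps carry different labels, it is the mixer chain of Yadin \cite{yadin}, a close relative of the fifteen puzzle \cite{morris-raymer}.

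For the usual lamplighter, who resamples lamps one at a time, the relaxation time is of the order of the maximal hitting time of the base \cite{peres-revelle}. Abakumov et al.\ \cite{source} showed that the logarithmic Sobolev (log-Sobolev) constant is of order $n/\gamma$ on bases of bounded degree, where $\gamma$ is the spectral gap of the base. See \cite{sty} for the modified log-Sobolev constant. The conservative model was proposed in a remark of \cite{source}, with the expectation of very different results. The method of that paper uses the Poincar\'e inequality to bring the lamplighter to the place of each update. For conservative lamps it pays the factor $1/\gamma$ twice, once for the lamplighter and once for the lamps.

In this note we solve the conservative model for all symmetric walks. Let $\Lambda(v)$ be the smallest Dirichlet eigenvalue of a set of at most $v$ vertices. For $1\le k\le n/2$, the log-Sobolev constant is of order
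$$
n \max_{k\le v\le n/2}\frac{\log (n/v)}{\Lambda(v)} ,
$$
and the relaxation time is of order $n/\gamma$. The implied constants are universal. No assumption is made on the degrees or on the geometry.

The upper bound is stronger than the corresponding bound for the ordinary Kawasaki dynamics, that is, the symmetric exclusion process. We therefore also obtain the log-Sobolev constant of that process: it is the same expression without the factor $n$. Its order was found by Lee and Yau \cite{lee-yau} for the complete graph and for lattice boxes, and by Hermon and Salez \cite{hermon-salez} for the hypercube at positive density. For general regular graphs, Salez \cite{salez} deduced from the comparison theorem of Alon and Kozma \cite{alon-kozma} an upper bound of order $t_{\rm mix}\log(n/k)$, where $t_{\rm mix}$ is the mixing time of the base. We know of no earlier formula that is sharp for all graphs and all densities. The recent preprint \cite{alon} proves spectral comparisons on Specht modules and applies them to the mixing of the interchange and exclusion processes. We do not use it. It may overlap with those of our bounds that involve no lamplighter and only the gap of the base, and we claim no priority for them.

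The proof rests on two observations. First, let the lamplighter carry a lamp along a random walk path. This scrambles the lamps on the way, but a step onto a site \emph{never visited before} is conjugate to the exchange of that site with the starting point. A maximal inequality then shows that exchanges along paths of duration $t$ cost only a factor $t$. Second, we condition on all the lit lamps but one. The others become obstacles, which may disconnect the base. Their effect can be absorbed once the walk has run long enough to leave sets of size comparable to $k$.

Section 1 contains the definitions and the statements, Section 2 the proofs, and Section 3 some examples.

\section{Setting and results}

Let $G$ be a set of $n\ge2$ sites, with jump rates $p(x,y)=p(y,x)\ge0$ and $p(x,x)=0$. We assume that the pairs with positive rate form a connected graph. The continuous time walk with these rates has transition kernel $P_t$ and is reversible for the uniform probability $\nu$.

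The norm $\|\cdot\|$ and the product $\langle\cdot,\cdot\rangle$ always refer to the counting measure, and $\bar g$ is the average of a function $g$ over its domain. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

For a symmetric kernel $Q\ge0$ on $G$ and $A\subset G$, set
$$
D_Q^A(g)=\frac12\sum_{x,y\in A}Q(x,y)\,(g(x)-g(y))^2,\qquad D_Q=D_Q^G .
$$
The spectral gap $\gamma$ of the base is the largest constant such that $\gamma\|g-\bar g\|^2\le D_p(g)$ for all $g$. The spectral profile \cite{goel} is, in the normalization used here,
$$
\Lambda(v)=\min\Big\{\frac{D_p(g)}{\|g\|^2}:\ g\ne0,\ |\supp g|\le v\Big\},\qquad 1\le v\le n/2 .
$$
One has $\gamma/2\le\Lambda(n/2)\le\gamma$. The first inequality follows from Cauchy--Schwarz. For the second, subtract a median from an eigenfunction and take the positive or the negative part.

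Each lamp has one of $q\ge2$ colors. Fix positive integers $\kappa_1,\dots,\kappa_q$ with sum $n$. Let $\Omega$ be the set of maps $\sigma:G\to\{1,\dots,q\}$ that take each value $c$ exactly $\kappa_c$ times, and let $\mu$ be the uniform probability on $\Omega$. The configuration $\sigma^{xy}$ is obtained from $\sigma$ by exchanging the values at $x$ and $y$. The Kawasaki lamplighter is the chain on $\Omega\times G$ with generator
$$
\GI f(\sigma,x)=\sum_{y}p(x,y)\big[f(\sigma,y)-f(\sigma,x)\big]+\sum_y p(x,y)\big[f(\sigma^{xy},x)-f(\sigma,x)\big].
$$
It is reversible for $\pi=\mu\times\nu$.

The permutations of $G$ act on $\ell^2(\Omega)$ by linear isometries. In particular the transposition $\tau_{xy}$ acts by $\tau_{xy}F(\sigma)=F(\sigma^{xy})$, and $\tau_{xx}$ is the identity. Writing $f_x=f(\cdot,x)$, the Dirichlet form of $\GI$ is $\cE_\pi(f)=\cD(f)/(n|\Omega|)$, where
$$
\cD(f)=\frac12\sum_{x,y}p(x,y)\Big(\|f_y-f_x\|^2+\|\tau_{xy}f_x-f_x\|^2\Big).
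$$
Let $\ent_\pi(f^2)=\pi\big(f^2\log(f^2/\pi(f^2))\big)$. The log-Sobolev constant and the spectral gap are the optimal constants in
$$
\ent_\pi(f^2)\le C_{LS}(\pi)\,\cE_\pi(f),\qquad \gap(\pi)\var_\pi(f)\le\cE_\pi(f).
$$

In the Kawasaki dynamics without lamplighter, each pair $\{x,y\}$ is exchanged at rate $p(x,y)$. Its Dirichlet form is $\cE_\mu(F)=\cK_p(F)/|\Omega|$, where
$$
\cK_Q(F)=\frac14\sum_{x,y}Q(x,y)\,\|\tau_{xy}F-F\|^2 .
$$
We denote its constants by $C_{LS}(\mu)$ and $\gap(\mu)$. If $f(\sigma,x)=F(\sigma)$, then $\cE_\pi(f)=\frac2n\cE_\mu(F)$. If $\psi$ is an eigenfunction of the base for the eigenvalue $\gamma$, then $\sum_{x:\sigma(x)=1}\psi(x)$ is one for the Kawasaki dynamics. Hence
\begin{equation}\label{eq:trivial}
C_{LS}(\mu)\le\frac2n\,C_{LS}(\pi),\qquad \gap(\pi)\le\frac2n\,\gap(\mu)\le\frac{2\gamma}n .
\end{equation}

For $1\le k\le n/2$, define
$$
T_k=\max_{k\le v\le n/2}\frac{\log(n/v)}{\Lambda(v)} .
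$$
The bounds on $\Lambda(n/2)$ give
\begin{equation}\label{eq:Tk}
\frac{\log2}{\gamma}\le T_k\le\frac{2\log(n/k)}{\gamma}.
\end{equation}
Our main result concerns on/off lamps. By the symmetry between on and off, it is enough to consider $k\le n/2$.

\begin{theorem}\label{th:main}
Let $q=2$ and $\kappa_1=k$, with $1\le k\le n/2$. For every connected base with symmetric rates,
$$
C_{LS}(\pi)\asymp n\,T_k\qquad\text{and}\qquad C_{LS}(\mu)\asymp T_k .
$$
\end{theorem}

At a density $k/n$ bounded below, the two constants are thus of order $n/\gamma$ and $1/\gamma$. For $k=1$, the second formula is the known description of the log-Sobolev constant of the base by its spectral profile \cite{goel,hermon-peres}.

\begin{theorem}\label{th:colors}
Let $q\ge2$ and $\kappa_*=\min_c\kappa_c$. For every connected base with symmetric rates,
$$
\frac{\gamma}{150\,n}\le\gap(\pi)\le\frac{2\gamma}{n}
\qquad\text{and}\qquad
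\frac{\log|\Omega|}{4\gamma}\le C_{LS}(\pi)\lesssim\frac{n\log(n/\kappa_*)}{\gamma}.
$$
If the colors are balanced, in the sense that $\kappa_*\ge n/(2q)$, then
$$
C_{LS}(\pi)\asymp\frac{n\log q}{\gamma}.
$$
\end{theorem}

\begin{remark}
The case $q=n$ is the mixer chain, whose log-Sobolev constant is therefore of order $n\log n/\gamma$. By \eqref{eq:trivial}, the colored exclusion process satisfies $C_{LS}(\mu)\lesssim\log(n/\kappa_*)/\gamma$. This is the bound of \cite{salez} with $1/\gamma$ in place of the mixing time. For three or more unbalanced colors the bounds of Theorem \ref{th:colors} need not match, and we do not determine the order of $C_{LS}(\pi)$.
\end{remark}

Let $t_{\rm ent}$ be the first time at which, from every starting point, the law of the Kawasaki lamplighter has relative entropy at most $1/4$ with respect to $\pi$. Let $t_\infty$ be the first time at which all its densities are uniformly within $1/4$ of $1$. Clearly $t_{\rm ent}\le t_\infty$.

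\begin{corollary}\label{cor:mix}
Fix $\alpha>0$, and let $q=2$ and $\alpha n\le k\le n/2$. Then $t_\infty\le C_\alpha\, n\log n/\gamma$. If moreover the permutations preserving $p$ act transitively on $G$ and $n\ge n_0(\alpha)$, then $t_{\rm ent}\ge n\log n/(8\gamma)$.
\end{corollary}

\section{Proofs}

For a function $g\ge0$ on a finite set, let $r(g)$ be its root mean square. The difference $r(g)-\bar g$ lies between $0$ and the standard deviation of $g$, so that
\begin{equation}\label{eq:rms}
\|g-r(g)\|^2\le2\|g-\bar g\|^2 .
\end{equation}

To bound $C_{LS}(\pi)$ from above, we may assume $f\ge0$. As in \cite{source} we use the conditioning formula for the entropy, but we condition on the lamps. With $F(\sigma)=r(f(\sigma,\cdot))$,
$$
\ent_\pi(f^2)=\ent_\mu(F^2)+\mu\big(\ent_\nu(f^2)\big).
$$
The log-Sobolev constant of the base is $\lesssim\log n/\gamma$ \cite{dsc}, so the last term is $\lesssim(n/\gamma)\cE_\pi(f)$. Consequently, for $M\gtrsim1/\gamma$, the bound $C_{LS}(\pi)\lesssim nM$ will follow from
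\begin{equation}\label{eq:goal}
|\Omega|\,\ent_\mu(F^2)\lesssim M\,\cD(f).
\end{equation}

\subsection{Carrying a lamp}
The next proposition holds for any number of colors. When $f_x$ does not depend on $x$, an inequality of this type was derived in \cite{alon-kozma} from the octopus inequality of \cite{clr}. We use instead the forward--backward martingale decomposition of Lyons and Zheng \cite{lyons-zheng}, in the way it is used for Markov type in \cite{npss}.

\begin{proposition}\label{prop:carry}
For every $f:\Omega\times G\to\dR$ and $t\ge0$,
$$
\sum_{x,y}P_t(x,y)\,\|\tau_{xy}f_x-f_x\|^2\le180\,t\,\cD(f).
$$
\end{proposition}

\begin{proof}
Let $(X_s)$ be the walk on $G$ started from $\nu$. If its successive positions up to time $s$ are $x_0,\dots,x_j$, set
$$
\beta_s=\tau_{x_{j-1}x_j}\cdots\tau_{x_0x_1},\qquad \Phi_s=\beta_s^{-1}f_{X_s}\in\ell^2(\Omega),\qquad \Phi^*=\sup_{s\le t}\|\Phi_s-\Phi_0\| .
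$$
The pair $(\beta_s,X_s)$ is a Markov chain, which jumps from $(\beta,x)$ to $(\tau_{xy}\beta,y)$ at rate $p(x,y)$. These rates are symmetric. Such a jump changes $\Phi$ by a vector of norm $\|\tau_{xy}f_y-f_x\|$. We claim that
\begin{equation}\label{eq:max}
\dE(\Phi^*)^2\le\frac{9t}n\sum_{x,y}p(x,y)\|\tau_{xy}f_y-f_x\|^2\le\frac{36\,t}{n}\,\cD(f).
\end{equation}

Multiplying $\beta_s$ on the right by an independent uniform permutation does not change $\Phi^*$. In proving \eqref{eq:max} we may therefore assume that the chain is stationary and reversible. Let $M_s=\Phi_s-\Phi_0-\int_0^s a_u\,du$ be the Dynkin martingale of $\Phi$, and let $\widehat M_s=\Phi_{t-s}-\Phi_t-\int_{t-s}^ta_u\,du$ be that of the time-reversed chain. Then
$$
2(\Phi_s-\Phi_0)=M_s+\widehat M_{t-s}-\widehat M_t ,
$$
and
$$
\dE\|M_t\|^2=\dE\|\widehat M_t\|^2=\frac tn\sum_{x,y}p(x,y)\|\tau_{xy}f_y-f_x\|^2 .
$$
Doob's inequality gives the first bound in \eqref{eq:max}. The second follows from $\|\tau_{xy}f_y-f_x\|\le\|f_y-f_x\|+\|\tau_{xy}f_x-f_x\|$.

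We return to the chain started from the identity. Suppose that $x=X_0$ and $y=X_t$ are different. Let $S\le t$ be the time of the \emph{first} visit to $y$, and put $z=X_{S-}$ and $\beta=\beta_{S-}$. Then $\beta(x)=z$. Also $\beta(y)=y$, since $y$ has not yet been visited. Hence $\tau_{xy}=\beta^{-1}\tau_{zy}\beta$, and
$$
\tau_{xy}\Phi_{S-}=\beta^{-1}\tau_{zy}f_z,\qquad \Phi_S=\beta^{-1}\tau_{zy}f_y .
$$
Since $\Phi_0=f_x$, it follows that
$$
\|\tau_{xy}f_x-f_x\|\le\|\Phi_0-\Phi_{S-}\|+\|f_z-f_y\|+\|\Phi_S-\Phi_0\|\le2\Phi^*+J,
$$
where $J^2=\sum_{s\le t}\|f_{X_s}-f_{X_{s-}}\|^2$. We have $\dE J^2\le2t\,\cD(f)/n$. The result now follows from \eqref{eq:max} and Minkowski's inequality, as $(12+\sqrt2)^2\le180$.
\end{proof}

Let $F$ be any function on $\Omega$, and set $d_x=f_x-F$. Then
$$
\|\tau_{xy}d_x-d_x\|^2\le4\sum_{\sigma:\,\sigma(x)\ne\sigma(y)}d_x(\sigma)^2 .
$$
With $b_\sigma(x)=\sum_{y:\,\sigma(y)\ne\sigma(x)}P_t(x,y)\le1$, Proposition \ref{prop:carry} gives
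\begin{equation}\label{eq:remove}
\cK_{P_t}(F)\le90\,t\,\cD(f)+2\sum_{\sigma,x}b_\sigma(x)\big(f(\sigma,x)-F(\sigma)\big)^2 .
\end{equation}
Suppose now that $F(\sigma)$ is the average of $f(\sigma,\cdot)$, or that $f\ge0$ and $F(\sigma)=r(f(\sigma,\cdot))$. By \eqref{eq:rms} and the Poincar\'e inequality of the base,
\begin{equation}\label{eq:coarse}
\cK_{P_t}(F)\le\Big(90\,t+\frac4\gamma\Big)\cD(f).
\end{equation}

\subsection{Proof of Theorem \ref{th:main}: the upper bound}
We identify $\sigma\in\Omega$ with its set of $k$ lit sites. The letter $\xi$ denotes a set of $k-1$ sites. Given $F:\Omega\to\dR$, let $g_\xi(x)=F(\xi\cup\{x\})$ for $x\in\xi^c$. Then
\begin{equation}\label{eq:fibres}
\cK_Q(F)=\sum_\xi D_Q^{\xi^c}(g_\xi).
\end{equation}

Set $\ell=1+\log(n/k)$. For $g:G\to\dR$, let $g^*_1\ge\dots\ge g^*_n$ be the values of $|g|$, and define
$$
\omega_i=1+\log\frac{n}{\max(i,k)},\qquad \no{g}^2=\sum_{i=1}^n\omega_i\,(g^*_i)^2 .
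$$
This is a norm, being the maximum of weighted $\ell^2$ norms over the orderings of $G$. It satisfies $\|g\|^2\le\no g^2\le\ell\|g\|^2$ and
\begin{equation}\label{eq:top}
\sum_{i\le v}(g_i^*)^2\le\frac{\no g^2}{\omega_v}.
\end{equation}
For $i\le v$ we have $\omega_i\le\omega_v+\log(v/i)$, whence $\sum_{i\le v}\omega_i\le2v\omega_v$. In particular $\no1^2\le2n$.

Our first lemma concerns only the base. Its proof is the classical truncation argument (see \cite{bcls}).

\begin{lemma}\label{lem:base}
For every $g:G\to\dR$, one has $\no{g-\bar g}^2\lesssim T_k\,D_p(g)$.
\end{lemma}

\begin{proof}
First let $w\ge0$ have at most $n/2$ nonzero values. For $j\in\dZ$, put
$$
v_j=|\{w>2^j\}|,\qquad w_j=\min\big((w-2^j)_+,2^j\big),
$$
so that $\sum_jD_p(w_j)\le D_p(w)$. Terms with $v_j=0$ are read as zero below. For $1\le v\le n/2$ we have $\omega_v\le3T_k\Lambda(v)$. Also $\|w_j\|^2\ge4^jv_{j+1}$. Therefore
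$$
\sum_j4^jv_{j+1}\,\omega_{v_j}\le3T_k\,D_p(w).
$$
Let $\Sigma=\sum_j4^jv_j\omega_{v_j}$, which is finite. Since $a\log(b/a)\le a\log8+b/8$ and $\omega\ge1$,
$$
v_{j+1}\omega_{v_{j+1}}\le(1+\log8)\,v_{j+1}\omega_{v_j}+\tfrac18v_j\omega_{v_j}.
$$
Multiplying by $4^j$ and summing gives $\Sigma/4\le3(1+\log8)T_kD_p(w)+\Sigma/8$. Hence
$$
\no w^2\le\sum_j4^{j+1}\sum_{i\le v_j}\omega_i\le8\Sigma\lesssim T_kD_p(w).
$$
Apply this to $(g-m)_+$ and $(g-m)_-$, where $m$ is a median of $g$. It remains to note that $\no{\bar g-m}^2\le2n(\bar g-m)^2\le2\|g-m\|^2$.
\end{proof}

Next we bound the entropy by quantities that involve one lamp at a time. For $F\ge0$, let $w_\xi=(g_\xi-2r(g_\xi))_+$ on $\xi^c$ and $w_\xi=0$ on $\xi$. Set
$$
V(F)=\sum_\xi\|g_\xi-\bar g_\xi\|^2,\qquad W(F)=\sum_\xi\no{w_\xi}^2 .
$$
The next lemma is a form of the entropy factorization of \cite{cgm} in which the logarithm is truncated at the level $\ell$.

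\begin{lemma}\label{lem:factor}
For every $F\ge0$, one has $|\Omega|\,\ent_\mu(F^2)\le100\,V(F)+8\,W(F)$.
\end{lemma}

\begin{proof}
Assume $\mu(F^2)=1$. Draw a set from the law $F^2\mu$, and list its elements $Y_1,\dots,Y_k$ in uniformly random order. Given $Y_{<i}=(Y_1,\dots,Y_{i-1})$, let $m_i$ be the conditional law of $Y_i$, and let $u_i$ be the uniform law on the $n-i+1$ remaining sites. Consider the nonnegative convex functions
$$
\phi(s)=\int_1^s\log z\,dz,\qquad\phi_\ell(s)=\int_1^s\min(\log z,\ell)\,dz ,
$$
and put $H(m|u)=\sum_xu(x)\phi_\ell(m(x)/u(x))$, the sum being over the support of $u$.

With $j=k-i+1$ we have $m_i\le1/j$, hence $m_i/u_i\le n/j$. On $[0,n/j]$ we have $\phi\le(1+\log(k/j))\phi_\ell$. The chain rule for the relative entropy thus gives
\begin{equation}\label{eq:chain}
\ent_\mu(F^2)\le\sum_{i=1}^k\Big(1+\log\frac k{k-i+1}\Big)\,\dE H(m_i|u_i).
\end{equation}

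We claim that $\dE H(m_i|u_i)\le\dE H(m_k|u_k)$. By exchangeability, $\dE[m_k|Y_{<i}]=m_i$. The measure $\tilde u=\dE[u_k|Y_{<i}]$ is given on the remaining sites by
$$
\tilde u(x)=\frac{1-(k-i)m_i(x)}{n-k+1}>0 .
$$
This is a nonincreasing function of $m_i(x)$, equal to $u_i(x)$ when $m_i(x)=u_i(x)$. So $u_i(x)$ lies between $m_i(x)$ and $\tilde u(x)$. The function $b\mapsto b\,\phi_\ell(a/b)$ is convex, nonnegative, and zero at $b=a$. Hence $H(m_i|u_i)\le H(m_i|\tilde u)$, and the claim follows from the joint convexity of $H$.

The coefficients in \eqref{eq:chain} add up to at most $2k$. The probability that $\{Y_1,\dots,Y_{k-1}\}=\xi$ and $Y_k=x$ is $g_\xi(x)^2/(k|\Omega|)$. Therefore
$$
|\Omega|\,\ent_\mu(F^2)\le2\sum_{\xi:\,g_\xi\ne0}\ \sum_{x\notin\xi}r(g_\xi)^2\,\phi_\ell\Big(\frac{g_\xi(x)^2}{r(g_\xi)^2}\Big).
$$
Let $s=g_\xi(x)/r(g_\xi)$. If $s\le4$, then $\phi_\ell(s^2)\le(s^2-1)^2\le25(s-1)^2$. Suppose that $s>4$ and that $g_\xi(x)$ is the $i$-th largest value of $g_\xi$. Then $s^2\le n/i$, so
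$$
\phi_\ell(s^2)\le s^2\min(\log s^2,\ell)\le4(s-2)^2\omega_i .
$$
Summing these bounds and using \eqref{eq:rms} ends the proof.
\end{proof}

Lemma \ref{lem:base} cannot be applied directly to $g_\xi$, because the edges meeting $\xi$ are missing from \eqref{eq:fibres}. The following lemma accounts for them, on average over $\xi$.

\begin{lemma}\label{lem:obstacles}
Let $Q$ be a symmetric Markov kernel on $G$, and let $\chi:\dR\to\dR$ be $1$-Lipschitz. Let $\theta:\dR^{n-k+1}\to\dR$ be $k^{-1/2}$-Lipschitz and invariant under permutations of the coordinates. For $x\in\sigma$, set
$$
h(\sigma,x)=\chi\big(F(\sigma)-\theta(g_{\sigma\setminus\{x\}})\big).
$$
Define $h_\xi(x)=h(\xi\cup\{x\},x)$ on $\xi^c$ and $h^\sigma(x)=h(\sigma,x)$ on $\sigma$, and extend both by zero to $G$. Then $\|h\|^2=\sum_\xi\|h_\xi\|^2=\sum_\sigma\|h^\sigma\|^2$ satisfies
$$
\|h\|^2\le2\,\cK_Q(F)+\sum_\xi\langle h_\xi,Qh_\xi\rangle+\sum_\sigma\langle h^\sigma,Qh^\sigma\rangle .
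$$
\end{lemma}

\begin{proof}
If $w$ vanishes outside $A$, then
\begin{equation}\label{eq:split}
\|w\|^2-\langle w,Qw\rangle=D_Q(w)=D_Q^A(w)+\sum_{x\in A}w(x)^2Q(x,A^c).
\end{equation}
Apply this to each $h_\xi$ with $A=\xi^c$ and to each $h^\sigma$ with $A=\sigma$, and add up. Since $Q(x,\sigma\setminus\{x\})+Q(x,\sigma^c)\le1$, the boundary terms contribute at most $\|h\|^2$ in total. It is therefore enough to show that
$$
\sum_\xi D_Q^{\xi^c}(h_\xi)\le\cK_Q(F)\qquad\text{and}\qquad\sum_\sigma D_Q^\sigma(h^\sigma)\le\cK_Q(F).
$$
The first inequality follows from \eqref{eq:fibres}.

For the second, take distinct $x,z\in\sigma$ and put $\xi=\sigma\setminus\{x\}$. The transposition $\tau_{xz}$ maps $\xi$ to $\sigma\setminus\{z\}$. The assumptions on $\chi$ and $\theta$ then give
$$
\big(h(\sigma,x)-h(\sigma,z)\big)^2\le\frac1k\sum_{y\notin\xi}\big[(\tau_{xz}F-F)(\xi\cup\{y\})\big]^2 .
$$
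Sum over all $\sigma$ containing $x$ and $z$. A set $\xi\cup\{y\}$ contributes only if it contains $z$ but not $x$, and each such set appears $k-1$ times. The sum is thus at most $\frac12\|\tau_{xz}F-F\|^2$. Multiply by $Q(x,z)/2$ and sum over $x,z$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
Let $f\ge0$ and $F(\sigma)=r(f(\sigma,\cdot))$. By \eqref{eq:trivial}, \eqref{eq:goal} and Lemma \ref{lem:factor}, it suffices to prove that $V(F)$ and $W(F)$ are both $\lesssim T_k\cD(f)$.

\smallskip
\emph{Step 1: the bound on $V$.} Apply Lemma \ref{lem:obstacles} with $Q=P_{3/\gamma}$, $\chi(s)=s$ and $\theta(g)=\bar g$. This is allowed because $n-k+1\ge k$. Here $\|h\|^2=V(F)$. For every $w:G\to\dR$,
$$
\langle w,Qw\rangle\le n\bar w^2+\tfrac18\|w\|^2 .
$$
The term $n\bar w^2$ vanishes for $w=h_\xi$. For $w=h^\sigma$ it is at most $\frac12\|w\|^2$, since $|\sigma|\le n/2$. The lemma gives $V(F)\le2\cK_Q(F)+\frac34V(F)$. By \eqref{eq:coarse} and \eqref{eq:Tk},
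$$
V(F)\le8\,\cK_{P_{3/\gamma}}(F)\lesssim\cD(f)/\gamma\lesssim T_k\cD(f).
$$
Moreover $W(F)\le2\ell\,V(F)$, by \eqref{eq:rms}. We may therefore assume from now on that $k/n\le\rho_0$, for a universal $\rho_0>0$ chosen in the next step.

\smallskip
\emph{Step 2: a shorter time scale.} Let now $Q=P_t$, with $t\ge T_k/\ell$. By the spectral theorem,
$$
\|w-Qw\|^2\le D_Q(w),\qquad t\,D_p(Qw)\le D_Q(w)\le\|w\|^2 .
$$
Write $w-\bar w=(w-Qw)+(Qw-\bar w)$ and apply Lemma \ref{lem:base} to $Qw$. This gives $\no{w-\bar w}^2\lesssim\ell D_Q(w)$. If $|\supp w|\le n/2$, then $\no{\bar w}^2\le2n\bar w^2\le2\|w-\bar w\|^2$. So there is a universal $C_1\ge1$ such that
\begin{equation}\label{eq:Qprofile}
\no w^2\le C_1\ell\,D_Q(w)\qquad\text{whenever }|\supp w|\le n/2 .
\end{equation}

Put $K=\lceil8C_1\rceil k$. Choose $\rho_0$ so small that $K\le n/8$ and $\omega_K\ge\ell/2$. If $|\supp w|\le K$, then \eqref{eq:top} and Lemma \ref{lem:base} give, with a universal $C$,
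$$
\langle w,Qw\rangle=n\bar w^2+\langle w,Qw-\bar w\rangle\le\Big(\frac Kn+C\sqrt{\frac{T_k}{t\,\omega_K}}\Big)\|w\|^2 .
$$
Fix $t=C_2T_k/\ell$, with a universal $C_2\ge1$ so large that
\begin{equation}\label{eq:escape}
\langle w,Qw\rangle\le\tfrac14\|w\|^2\qquad\text{whenever }|\supp w|\le K .
\end{equation}

\smallskip
\emph{Step 3: absorbing the obstacles.} Let $\theta(g)$ be the root mean square of the $K$ largest values of $|g|$. This is a symmetric norm, bounded by $K^{-1/2}\|g\|$. Apply Lemma \ref{lem:obstacles} with this $\theta$ and $\chi(s)=s_+$. Both $h_\xi=(g_\xi-\theta(g_\xi))_+$ and $h^\sigma$ have at most $K$ nonzero values. By \eqref{eq:escape},
\begin{equation}\label{eq:peak}
\sum_\xi\|h_\xi\|^2\le4\,\cK_Q(F).
\end{equation}

From $0\le g_\xi\le w_\xi+2r(g_\xi)$ we get $\theta(g_\xi)\le\theta(w_\xi)+2r(g_\xi)$, and so
$$
w_\xi\le h_\xi+\theta(w_\xi).
$$
Since $Q(x,\xi)\le1$ and $\sum_xQ(x,\xi)\le k$, identity \eqref{eq:split} yields
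$$
D_Q(w_\xi)\le D_Q^{\xi^c}(g_\xi)+2\|h_\xi\|^2+2k\,\theta(w_\xi)^2 .
$$
By \eqref{eq:top} and the choice of $K$,
$$
2k\,\theta(w_\xi)^2\le\frac{2k}{K\omega_K}\no{w_\xi}^2\le\frac{\no{w_\xi}^2}{2C_1\ell}.
$$
By Markov's inequality, $|\supp w_\xi|\le n/4$. Hence \eqref{eq:Qprofile} applies to $w_\xi$, and the last term can be absorbed in its left side. Summing over $\xi$ and using \eqref{eq:fibres} and \eqref{eq:peak}, we obtain
\begin{equation}\label{eq:W}
W(F)\le18\,C_1\ell\,\cK_Q(F).
\end{equation}

\smallskip
\emph{Step 4: back to the lamplighter.} The time $t$ may be much smaller than $1/\gamma$, so we use \eqref{eq:remove} instead of \eqref{eq:coarse}. Fix $\sigma$ and put $g=f(\sigma,\cdot)$. We have $0\le b_\sigma\le1$ and $\sum_xb_\sigma(x)\le2k$. Since $\omega_k=\ell$, inequality \eqref{eq:top} gives
$$
\sum_xb_\sigma(x)\big(g(x)-r(g)\big)^2\le\frac2\ell\,\no{g-r(g)}^2\lesssim\frac{T_k}\ell\,D_p(g).
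$$
The last step uses Lemma \ref{lem:base} and $\no{r(g)-\bar g}^2\le2\|g-\bar g\|^2$. Summing over $\sigma$ in \eqref{eq:remove}, we find $\cK_Q(F)\lesssim(T_k/\ell)\cD(f)$. Together with \eqref{eq:W}, this proves $W(F)\lesssim T_k\cD(f)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: the lower bound}
By \eqref{eq:trivial}, it is enough to show that $C_{LS}(\mu)\gtrsim\log(n/v)/\Lambda(v)$ for $k\le v\le n/2$. If $v>n/200$, this follows from $\Lambda(v)\ge\gamma/2$ and the standard bound $C_{LS}(\mu)\ge2/\gap(\mu)\ge2/\gamma$. So assume $v\le n/200$.

Let $w\ge0$ attain $\Lambda(v)$, and truncate it as in Lemma \ref{lem:base}. We have $\sum_j4^jv_{j+1}\ge\|w\|^2/16$ and $\sum_jD_p(w_j)\le\Lambda(v)\|w\|^2$. Hence, for some $j$, the function $h=2^{-j}w_j$ and the nonempty set $A=\{w>2^{j+1}\}$ satisfy
$$
0\le h\le1,\qquad|\supp h|\le v,\qquad h=1\text{ on }A,\qquad D_p(h)\le16\,\Lambda(v)|A| .
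$$
Our test function is
$$
F(\sigma)=\prod_{x\in\sigma}\psi(x),\qquad \psi=1+\sqrt{n/v}\;h .
$$
Note that $\psi\ge1$ and $\|\psi\|^2\le4n$. Let $e_i$ be the $i$-th elementary symmetric polynomial in the numbers $\psi(x)^2$. Then $\|F\|^2=e_k$ and $ke_k\ge\frac n2e_{k-1}$. By \eqref{eq:fibres}, $\cK_p(F)\le e_{k-1}D_p(\psi)$. Therefore
\begin{equation}\label{eq:testenergy}
\frac{\cE_\mu(F)}{\mu(F^2)}\le32\,\frac kv\,\Lambda(v)|A| .
\end{equation}

Let $\tilde\mu=F^2\mu/\mu(F^2)$ and $x\in A$. Define $e_i'$ like $e_i$, with the site $x$ omitted. Since $ke_k'\le4n\,e'_{k-1}$,
$$
\frac{\tilde\mu(x\in\sigma)}{\tilde\mu(x\notin\sigma)}=\frac{\psi(x)^2e'_{k-1}}{e_k'}\ge\frac k{4v}.
$$
As $k\le v$, this gives $\tilde\mu(x\in\sigma)\ge k/(5v)$. On the other hand, $\mu(B\subset\sigma)\le(k/n)^{|B|}$ for every $B\subset G$. Expanding the product $\prod_{x\in A}(1+(e^s-1)\ind_{x\in\sigma})$, we get $\log\mu(e^{s|\sigma\cap A|})\le|A|ke^s/n$ for $s\ge0$. Take $e^s=n/(5v)$. The entropy inequality gives
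$$
\frac{\ent_\mu(F^2)}{\mu(F^2)}\ge s\,\tilde\mu\big(|\sigma\cap A|\big)-\log\mu\big(e^{s|\sigma\cap A|}\big)\ge\frac{k|A|}{5v}(s-1)\ge\frac{k|A|}{10v}\log\frac nv .
$$
Dividing by \eqref{eq:testenergy}, we obtain $C_{LS}(\mu)\ge\log(n/v)/(320\Lambda(v))$. \qed

\subsection{Proof of Theorem \ref{th:colors}}
We treat the three estimates in turn.

\smallskip
\emph{The spectral gap.} The upper bound is in \eqref{eq:trivial}. For the lower bound we use the theorem of Caputo, Liggett and Richthammer \cite{clr}: for any symmetric rates, the interchange process has the same spectral gap as the random walk. The Kawasaki dynamics is a projection of the interchange process, and the walk with rates $P_{1/\gamma}$ has gap $1-e^{-1}$. Let $F(\sigma)$ be the average of $f(\sigma,\cdot)$. By \eqref{eq:coarse},
$$
(1-e^{-1})\|F-\bar F\|^2\le\cK_{P_{1/\gamma}}(F)\le94\,\cD(f)/\gamma .
$$
Hence
$$
\|f-\bar f\|^2=n\|F-\bar F\|^2+\sum_x\|f_x-F\|^2\le\frac{149n+1}{\gamma}\,\cD(f),
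$$
and so $\gap(\pi)\ge\gamma/(150n)$.

\smallskip
\emph{The lower bound on $C_{LS}(\pi)$.} We adapt the test function of \cite{source}. Choose $g\ne0$ with support $A$, such that $|A|\le n/2$ and $D_p(g)\le\gamma\|g\|^2$. Two sets of cardinality $|A^c|$ suffice to cover $G$. By symmetry, the configurations thus have at least $|\Omega|^{1/2}$ different restrictions to $A^c$. Let $S\subset\Omega$ be the set of configurations with the least likely restriction, so that $\mu(S)\le|\Omega|^{-1/2}$.

Take $f(\sigma,x)=g(x)\ind_S(\sigma)$. Exchanges inside $A$ preserve $S$. Therefore
$$
\cD(f)\le|S|\,D_p(g)+|S|\sum_{x\in A,\,y\notin A}p(x,y)g(x)^2\le2|S|\,D_p(g)\le2\gamma\|f\|^2 .
$$
By Jensen's inequality, $\ent_\pi(f^2)\ge\pi(f^2)\log(1/\mu(S))$. This proves $C_{LS}(\pi)\ge\log|\Omega|/(4\gamma)$. For balanced colors, $|\Omega|\ge(q!)^{\kappa_*}\ge q^{n/4}$ and $\log(n/\kappa_*)\le2\log q$. The last assertion of the theorem thus follows from the general bounds.

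\smallskip
\emph{The upper bound on $C_{LS}(\pi)$.} Let $f\ge0$ and $F(\sigma)=r(f(\sigma,\cdot))$. We prove \eqref{eq:goal} with $M=\log(n/\kappa_*)/\gamma$. Following \cite{lee-yau,salez}, we reveal the sites in uniformly random order. For $U\subset G$, a coloring $\zeta$ of $U^c$ and a color $c$, define $g_{\zeta,c}\ge0$ on $U$ by
$$
g_{\zeta,c}(x)^2=\sum_{\sigma:\ \sigma|_{U^c}=\zeta,\ \sigma(x)=c}F(\sigma)^2 .
$$
Write $\dE_j$ and $\dP_j$ for a uniformly chosen set $U$ of size $j$. The chain rule reads
\begin{equation}\label{eq:sites}
|\Omega|\,\ent_\mu(F^2)=\sum_{j=2}^n\frac1j\,\dE_j\sum_{\zeta,c}\sum_{x\in U}g_{\zeta,c}(x)^2\log\frac{g_{\zeta,c}(x)^2}{r(g_{\zeta,c})^2}.
\end{equation}

Let $g=g_{\zeta,c}\ne0$, and let $N\ge1$ be the number of lamps of color $c$ that $\zeta$ leaves for $U$. Then $g^2\le(j/N)\,r(g)^2$. For $s\ge0$ with $s^2\le j/N$, we have $\phi(s^2)\lesssim\log(ej/N)(s-1)^2$, where $\phi(z)=z\log z-z+1$. By \eqref{eq:rms},
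\begin{equation}\label{eq:onesite}
\sum_{x\in U}g(x)^2\log\frac{g(x)^2}{r(g)^2}\lesssim\log\Big(\frac{ej}N\Big)\|g-\bar g\|^2 .
\end{equation}
For $x,y\in U$, the triangle inequality gives
\begin{equation}\label{eq:hellinger}
(g(x)-g(y))^2\le\sum_{\sigma:\ \sigma|_{U^c}=\zeta,\ \sigma(x)=c}\big(F(\sigma^{xy})-F(\sigma)\big)^2 .
\end{equation}

We now construct a Poincar\'e inequality that holds on every $U$. Put
$$
\varepsilon=j/n,\qquad\delta=\varepsilon/20,\qquad R=P_{\log(1/\delta)/\gamma}.
$$
On functions of mean zero, $R$ has norm $\delta$. For $x\in U$, let $m(x)$ be the least $m\ge1$ with $R^m(x,U)\ge\varepsilon/2$. Let $w=g-\bar g$ on $U$ and $w=0$ elsewhere. Expanding the square,
\begin{equation}\label{eq:poincareU}
\begin{aligned}
\sum_{x,y\in U}R^{m(x)}(x,y)(g(x)-g(y))^2&\ge\frac\varepsilon2\|w\|^2-2\sum_{m\ge1}\|w\|\,\|R^mw\|\\
&\ge\frac\varepsilon4\|g-\bar g\|^2 .
\end{aligned}
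\end{equation}
By \eqref{eq:onesite}, \eqref{eq:poincareU} and \eqref{eq:hellinger}, the $j$-th term of \eqref{eq:sites} is at most a universal constant times
\begin{equation}\label{eq:level}
\frac1{j\varepsilon}\sum_{\sigma}\sum_{x\ne y}\big(F(\sigma^{xy})-F(\sigma)\big)^2\ \dE_j\Big[\ind_{x,y\in U}\,R^{m(x)}(x,y)\log\frac{ej}N\Big].
\end{equation}
Here $N$ is the number of sites of $U$ that have the color $\sigma(x)$ in $\sigma$.

Fix $\sigma$ and $x\ne y$. The event $E=\{x,y\in U\}$ has probability between $\varepsilon^2/2$ and $\varepsilon^2$. The vector $a_z=R^m(x,z)-1/n$ has sum zero and norm at most $\delta^m$. Conditionally on $E$, the sum $\sum_{z\in U}a_z=R^m(x,U)-\varepsilon$ has variance at most $\|a\|^2$, and its mean is at most $|a_x+a_y|$ in absolute value. By Chebyshev's inequality,
$$
\dP_j\big(m(x)>m\,|\,E\big)\le12\,\delta^{2m}/\varepsilon^2\le4^{-m}\qquad(m\ge1).
$$
By symmetry among the sites of color $\sigma(x)$, we have $\dE_j[\ind_{x\in U}/N]\le1/\kappa_*$. Thus $\dE_j[j/N\,|\,E]\le2n/(\varepsilon\kappa_*)$. Since $s\mapsto\log^2(es)$ is concave and increasing on $[1,\infty)$,
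$$
\dE_j\Big[\log^2\frac{ej}N\,\Big|\,E\Big]^{1/2}\le\log\frac{2en}{\varepsilon\kappa_*}\lesssim\log\frac n{\kappa_*}\,\log\frac1\delta .
$$

Split the expectation in \eqref{eq:level} according to the value of $m(x)$, and apply the Cauchy--Schwarz inequality to each part. Up to a universal factor, \eqref{eq:level} is at most
$$
\frac1n\log\frac n{\kappa_*}\,\log\frac1\delta\ \sum_{m\ge1}2^{-m}\cK_{R^m}(F)\lesssim\frac{\log(n/\kappa_*)}{n\gamma}\,\log^2\Big(\frac{20n}j\Big)\,\cD(f),
$$
where we used \eqref{eq:coarse}. Since $\sum_{j\le n}\log^2(20n/j)\lesssim n$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Corollary \ref{cor:mix}}
A reversible chain whose smallest stationary weight is $\pi_*\le 1/4$ satisfies $t_\infty\lesssim C_{LS}\log\log(1/\pi_*)$ \cite{dsc}. Here $4\le1/\pi_*\le n2^n$. The upper bound follows from Theorem \ref{th:main} and \eqref{eq:Tk}.

For the lower bound, project a standard Gaussian vector onto the eigenspace of the base for $\gamma$, of dimension $m$ say. By transitivity every coordinate of the projection has variance $m/n$. Its squared norm has mean $m$, and its squared supremum norm has mean $\lesssim(m/n)\log n$. So there is an eigenfunction $\psi$ with $\|\psi\|_\infty=1$ and $\|\psi\|^2\gtrsim n/\log n$.

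The vector $\frac kn(1+\psi)$ belongs to $[0,1]^G$ and has sum $k$. It is therefore the vector of marginals of some law on $\Omega$. Start the lamps from this law, and the lamplighter independently from $\nu$. Let $Z_t^z$ be the position at time $t$ of the lamp that was initially at $z$. Together with the lamplighter, it evolves as the chain with one lit lamp. For that chain, the function $\psi$ of the position of the lamp has mean zero and Rayleigh quotient $2\gamma/n$. Put $\Psi(\sigma)=\sum_{z\in\sigma}\psi(z)$. By stationarity, the spectral theorem and Jensen's inequality,
$$
\dE\Psi(\sigma_t)=\frac kn\sum_z(1+\psi(z))\,\dE\psi(Z^z_t)\ge\frac kn\|\psi\|^2e^{-2\gamma t/n}.
$$
Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\mu(e^{s\Psi})\le e^{ks^2/2}$. Hence the relative entropy at time $t$ is at least
$$
\frac{(\dE\Psi(\sigma_t))^2}{2k}\gtrsim\frac{k}{\log^2n}\,e^{-4\gamma t/n}.
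$$
By convexity, the same is true for some deterministic starting point. At $t=n\log n/(8\gamma)$ the right side is at least $\alpha\sqrt n/\log^2n$, which tends to infinity. \qed

\section{Examples}

We apply Theorem \ref{th:main} to several bases, always with $1\le k\le n/2$. Let $C_{LS}(\nu)$ be the log-Sobolev constant of the base. Jensen's inequality shows that $T_k\le C_{LS}(\nu)$. By \eqref{eq:Tk}, the order of $T_k$ is therefore independent of $k$ whenever $C_{LS}(\nu)\asymp1/\gamma$.

\subsection{The torus}
Consider the simple random walk on $\dZ_L^d$, with $d$ fixed. Both $1/\gamma$ and $C_{LS}(\nu)$ are of order $L^2$ \cite{dsc}. Hence, with constants depending only on $d$,
$$
C_{LS}(\pi)\asymp\frac1{\gap(\pi)}\asymp L^{d+2}.
$$
This is also the order of the log-Sobolev constant for independent lamps \cite{source}. The conservation law shows up in the relaxation time instead: for $d\ge3$, that of the usual lamplighter is only of order $L^d$ \cite{peres-revelle}. At a fixed positive density, the entropy and uniform mixing times are of order $L^{d+2}\log L$ by Corollary \ref{cor:mix}. The mixer chain has a log-Sobolev constant of order $L^{d+2}\log L$.

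\subsection{The complete graph and expanders}
Suppose that the total jump rate from each site is at most $1$, and that $\gamma\ge\gamma_0>0$. Then $\gamma_0/2\le\Lambda(v)\le1$ for all $v$. With constants depending only on $\gamma_0$,
$$
C_{LS}(\pi)\asymp n\log\frac nk,\qquad C_{LS}(\mu)\asymp\log\frac nk .
$$
Thus the formula of Lee and Yau for the complete graph holds on every expander.

\subsection{The hypercube}
For the simple random walk on $\{0,1\}^N$, one has $\gamma=2/N$ and $C_{LS}(\nu)=N$. Therefore
$$
C_{LS}(\pi)\asymp N2^N,\qquad C_{LS}(\mu)\asymp N ,
$$
uniformly in $k$. At positive density the second estimate is due to \cite{hermon-salez}. For small $k$, the bound $\log(n/k)/\gamma$ that comes from comparison with the complete graph is too large by a factor of order $N$.

\subsection{A base with two time scales}
Let $G=\{1,\dots,m\}\times\{1,\dots,m'\}$, with $m,m'\ge2$. The first coordinate is resampled at rate $\varepsilon\le1$ and the second at rate $1$, so that $\gamma=\varepsilon$. We have $\Lambda(v)\asymp1$ for $v\le m'/2$. Testing with the indicator of $\{1\}\times\{1,\dots,m'\}$ shows that $\Lambda(v)\asymp\varepsilon$ for $v\ge m'$. Hence
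$$
\frac{C_{LS}(\pi)}n\asymp C_{LS}(\mu)\asymp\log\frac nk+\frac1\varepsilon\log\min\Big(m,\frac nk\Big).
$$
Take $\varepsilon\to0$ and $\varepsilon^{-1}\log m\ll\log(n/k)\ll\log n$. Then this quantity is much larger than $1/\gamma$, and much smaller than both $\log(n/k)/\gamma$ and $C_{LS}(\nu)$. None of these three simpler expressions can replace $T_k$ in Theorem \ref{th:main}.

\end{document}
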